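# Private Vector Summation from Two Unordered Messages: The Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model of differential privacy, $n$ users hold vectors in $[0,1]^d$, and an analyzer estimates their sum from the unordered union of their messages. With one message per user, the optimal mean squared error is known to be $n^{d/(d+2)}$ up to logarithmic factors. We determine the exponent for two messages. For every fixed $d\ge3$, the optimal error among protocols that stay private when half of the users drop out is $n^{\alpha+o(1)}$, where
$$\alpha=1-\frac4d+\frac{16}{d^2(d+2)} .$$
For example, $\alpha=1/45$ for $d=3$ and $\alpha=1/6$ for $d=4$. The upper bound is attained by an analyzer that adds up messages of $O(\log n)$ bits. The lower bound allows arbitrary analyzers and arbitrarily long messages, and for additive analyzers it needs no dropout assumption. Its proof compares the true pairing of the messages with one sampled from a tilted posterior.

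## I. Introduction

Many distributed learning tasks, such as averaging gradients or computing moments, reduce to summing vectors held on different devices. Under differential privacy [1], and for fixed dimension and privacy level, a trusted curator can release the sum with mean squared error $O(1)$. If each user must protect their own report, the error is of order $n$. The shuffle model [2]–[4] lies in between: users send messages through an anonymous channel, and only the unordered collection has to be private.

Every message must be separately encrypted and routed, so the trade-off between accuracy and the number of messages is a basic question about this model [6], [7]. It is understood for a single message, where the optimal error is about $n^{1/3}$ for scalars [5] and $n^{d/(d+2)}$ in dimension $d$ [7]. With two messages the analyzer no longer knows which messages belong together, and the existing results leave a polynomial gap.

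- **Protocols:** The recursive protocol of Balle, Bell, Gascón and Nissim [6] has error about $n^{1/9}$ for scalars with two messages. Carrying the same recursion over to dimension $d$ gives the exponent $(d/(d+2))^2$. Additive secret sharing [8], [6], [9] reaches the central error, but its analysis needs at least four messages. Correlated noise [10] reaches it for scalars with $1+o(1)$ messages in expectation, without a fixed cap on their number.

- **Lower bounds:** Asi, Feldman, Nelson, Nguyen, Talwar and Zhou [7] attack a protocol by decoding every small subset of the messages. Applied to pairs at the finest useful scale, this counting argument gives the exponent $1-4/d$. It gives nothing for $d\le4$.

We show that neither exponent is the right one. Our contributions are as follows.

- We give a two-message protocol with error $n^\alpha$ up to logarithmic factors (Theorem 1).
- We prove the lower bound $n^{\alpha-o(1)}$ for every analyzer (Theorem 2). We assume that privacy survives the loss of half of the users. This is the robustness condition of [11], which is also used for the lower bounds in [12]. Our protocol satisfies it, and for additive analyzers it can be dropped (Corollary 1).

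| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| Upper bound by the method of [6] | 9/25 | 4/9 | 25/49 | 9/16 |
| **Optimal exponent $\alpha$** | **1/45** | **1/6** | **51/175** | **7/18** |
| Lower bound by the method of [7] | 0 | 0 | 1/5 | 1/3 |

Section II fixes the model. Section III constructs the protocol, Section IV proves the lower bound, and Section V concludes.

## II. Background

Throughout, $d\ge3$ is fixed, $n$ is sufficiently large, and implicit constants may depend on $d$. We write $|\cdot|$ for the Euclidean norm and $+$ for the union of multisets. For fixed $d$, replacing the cube by the unit ball changes only constants.

A *two-message protocol* consists of a finite alphabet $\Sigma$ of arbitrary size, a randomizer and an analyzer $\mathcal A$. A user with input $x\in[0,1]^d$ draws a pair $(a,b)\in\Sigma^2$ from a law $R_x$, measurable in $x$. As in [5], [6], all users run the same randomizer with independent private coins. The *view* is the multiset of all messages. Order is irrelevant, so we take $R_x$ to be symmetric and denote its marginal by $\mu_x$. The *error* is
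$$\sup_{x_1,\dots,x_n}\ \mathbb E\Big|\mathcal A(\text{view})-\sum_{i}x_i\Big|^2 .$$

The randomizer is *$(\varepsilon,\delta)$-private for $k$ users* if, for any two lists of $k$ inputs that differ in one entry and any event $E$, the two views satisfy
$$\Pr[\text{view}\in E]\le e^{\varepsilon}\Pr[\text{view}'\in E]+\delta .$$
Adding independent messages is post-processing, so privacy for $k$ users implies privacy for any larger number.

**Assumption 1.** The randomizer of the $n$-user protocol is $(\varepsilon,\delta)$-private for $\lceil n/2\rceil$ users.

We use three exponents, all in $(0,1)$:
$$\alpha=\frac{(d^2-8)(d-2)}{d^2(d+2)},\qquad \kappa=\frac{d(1-\alpha)}4=1-\frac4{d(d+2)},\qquad \omega=\frac{d\alpha}{d-2}=\frac{d^2-8}{d(d+2)} .$$
The first agrees with the formula in the abstract. Direct substitution gives
$$\frac d2(\kappa-\alpha)=1+\omega . \tag{1}$$

We also need the Mecke formula [15]. If $\Pi$ consists of a Poisson$(t)$ number of i.i.d. points, and $\zeta$ is one more independent point with the same law, then for every $F\ge0$,
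$$\mathbb E\sum_{p\in\Pi}F(p,\Pi)=t\,\mathbb E F(\zeta,\Pi+\zeta). \tag{2}$$

**Table I. List of notations**

| Notation | Explanation |
|---|---|
| $R_x,\ \mu_x$ | Law of a user's pair, and of one of its messages |
| $h<u<s$ | The three scales of the protocol |
| $c$ | Noise level at each edge of the message tree |
| $V$ | An upper bound on the error |
| $m(a),\ K$ | Upper quartile of $x\mapsto\mu_x(a)$, and $n\sum_a m(a)$ |
| $M,\ \widehat M$ | True and sampled pairing of the messages |

## III. Upper Bound: Vernier Encoding with Decoy Remainders

Most users will write their input as the sum of two points from small alphabets. A few users will instead spend one message on noise that masks those alphabets, and send the remainder of their input in the other. Such a remainder is revealing, but it is sent so rarely that a thin population of decoys hides it. Masking by other users' messages comes from [5], and compensating for the mask within a user's own messages comes from [10].

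Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. Assume that $\varepsilon^{-2}\ln(n/\delta)\le n^{\beta}$ for a sufficiently small $\beta=\beta(d)>0$. For a sufficiently large $C_0=C_0(d)$, put
$$L=C_0\ln(n/\delta),\qquad c=\lceil C_0\,\varepsilon^{-2}L\ln n\rceil .$$
Choose a power of four $h\asymp n^{(\alpha-1)/2}$ and a power of two $u\asymp n^{(\alpha-\kappa)/2}$. Let $s$ be the largest power of two with $(s/u)^d\le n/c$. By (1),
$$h^{-d/2}\asymp n^\kappa,\qquad h\le u\le\sqrt h,\qquad u<s\le\tfrac12,\qquad s^{-d}\asymp c\,n^\omega . \tag{3}$$

The two data alphabets must be spread out at scale $u$ and yet cheap to connect by a tree. We build them from progressions with slightly different steps, as on a vernier scale.

**Lemma 1.** There are sets $P,Q\subset[-1,1]^d$, each of size $O(n^\kappa)$, such that:

1. $P+Q$ contains $h\mathbb Z^d\cap[0,1]^d$;
2. each of $P$ and $Q$ is $u$-separated;
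3. for every power of two $\sigma\in[u,1]$, the set $P\cup Q$ meets $O(n^\alpha/\sigma^2)$ dyadic cubes of side $\sigma$.

*Proof.* For an integer $A$ with $u/h\le A\le h^{-1/2}$, let
$$X_A=Ah\mathbb Z\cap[-1,1],\qquad Y_A=\{(A+1)hi:\ 0\le i<A\}\subset[0,A^2h].$$
Both sets are $u$-separated. Given an integer $j$ with $jh\in[0,1]$, take $i\equiv j\pmod A$ with $0\le i<A$. Then $jh-(A+1)hi\in X_A$, so $jh\in X_A+Y_A$.

Put $k=\lfloor d/2\rfloor$, $A=u/h$ and $B=h^{-1/2}$, and define
$$P=X_A^k\times Y_A^k\times X_B^{d-2k},\qquad Q=Y_A^k\times X_A^k\times Y_B^{d-2k}.$$
These sets have size $O(h^{-d/2})$ and satisfy the first two claims. They meet $O(N(\sigma))$ cubes of side $\sigma$, where
$$N(\sigma)=\sigma^{-k}\,\max\{1,u^2/(h\sigma)\}^k\,\min\{\sigma^{-1},h^{-1/2}\}^{d-2k}.$$
We have $u^2N(u)=u^2h^{-d/2}\asymp n^\alpha$. The function $\sigma^2N(\sigma)$ is nonincreasing on $[u,u^2/h]$, and on all of $[u,1]$ if $k\ge2$. In the remaining case $d=3$ and $\sigma\ge u^2/h$, it is at most $1$. ∎

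**Messages.** Write $\lfloor y\rfloor_\sigma$ for $y$ rounded down coordinatewise to $\sigma\mathbb Z^d$. A *probe* is a tagged point of $u\mathbb Z^d$. All other messages are nodes of the following rooted tree.

- Each $y\in P\cup Q$ is a *data leaf*, with parent $(u,\lfloor y\rfloor_u)$.
- The *fine nodes* are the pairs $(\sigma,\lfloor y\rfloor_\sigma)$, where $y\in P\cup Q$ and $\sigma\in[u,s)$ is a power of two.
- The *coarse nodes* are the pairs $(\sigma,g)$, where $\sigma=2^\ell s\le1$, $\ell\ge0$ and $g\in\sigma\mathbb Z^d\cap[-\ell-2,\ell+2]^d$.
- The parent of $(\sigma,g)$ is $(2\sigma,\lfloor g\rfloor_{2\sigma})$ if $\sigma<1$, and the root if $\sigma=1$.
- Each coarse node $(s,g)$ has an additional child $g^*$, called a *virtual leaf*.

To send $g^*$ means to send a uniformly random probe from the cell $g+[0,s)^d$. We call a probe produced in this way a *decoy*. It carries no mark that distinguishes it from other probes.

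The *value* of a message is the point it names. The root has value $0$, and a virtual leaf has the mean value of its probes. The tree has depth $O(\ln n)$. It has $O(n^\kappa\ln n)$ data leaves and fine nodes, and $O(cn^\omega)$ other nodes.

**Randomizer.** A user selects each non-root node with probability $4c/n$, and selects no node with the remaining probability. This is possible because $\kappa,\omega<1$ and $\beta$ is small. All roundings below are randomized, coordinatewise and unbiased.

A user who selects no node rounds $x$ to $h\mathbb Z^d$ and sends two data leaves whose values add up to the result.

A user who selects $v$ flips a fair coin and sends either $v$ or its parent. Let $\bar v$ be the average of these two values. The second message does not depend on the coin, and is chosen as follows.

- If $v$ is a data leaf or a fine node, it is the probe obtained by rounding $x-\bar v$ to $u\mathbb Z^d$.
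- If $v$ is a coarse node of scale $\sigma<1$, it is the node of scale $2\sigma$ obtained by rounding $x-\bar v$ to $2\sigma\mathbb Z^d$. A virtual leaf is treated in the same way, with $\sigma=s$.
- If $v$ has scale $1$, it is the root.

Probes of the first kind lie in $[-1,2]^d$, so each belongs to the cell of a virtual leaf. The nodes required in the second case exist because the boxes grow by one at each level. The analyzer adds up the values of all messages.

**Privacy.** Fix one user and the inputs of the others, whose number may be anything between $n/2-1$ and $n-1$. Let $H$ be the multiset of nodes and probes that the others send, before virtual leaves are turned into decoys. We discard copies of the root, since their number is determined by the rest. The next lemma is a form of the binomial mechanism [13].

**Lemma 2.** Put $\varepsilon_1=\varepsilon/5$ and $\delta_1=10e^{-L}$. For every multiset $T$ of at most two nodes and every function $F$ with values in $[0,1]$,
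$$\mathbb EF(H+T)\le e^{\varepsilon_1}\mathbb EF(H)+\delta_1,\qquad \mathbb EF(H)\le e^{\varepsilon_1}\mathbb EF(H+T)+\delta_1 .$$

*Proof.* It suffices to treat one node with parameters $\varepsilon'=\varepsilon/10$ and $4e^{-L}$, and then apply the result twice.

Let the path from this node to the root contain $p$ non-root nodes. Our choice of $c$ gives $c\ge32pL/\varepsilon'^2$. The number of other users who select a given node is binomial with mean at least $3c/2$. By the Chernoff bound, all $p$ nodes are selected at least $c$ times, except with probability $pe^{-c/12}\le e^{-L}$.

On this event, condition on everything except the coins of the first $c$ users at each of the $p$ nodes. Then $H$ is an affine function of independent variables $B_1,\dots,B_p\sim\mathrm{Bin}(c,1/2)$, which count how often the node is sent rather than its parent. By telescoping along the path, adding our node to $H$ is the same as increasing every $B_i$ by one. The log-likelihood ratio for this shift is
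$$\sum_{i=1}^p\ln\frac{B_i+1}{c-B_i}.$$

Except with probability $2pe^{-c/32}\le2e^{-L}$, every $B_i$ lies in $[3c/8,5c/8]$. The ratio is then at most $3p/c+\sum_i\varphi(B_i)$, where $\varphi(b)=\ln(b/(c-b))$ with $b$ clipped to that interval. The function $\varphi$ is $(5/c)$-Lipschitz, and $\mathbb E\varphi(B_i)=0$ by symmetry. McDiarmid's inequality, applied to the $pc$ coins, gives
$$\Pr\Big[\sum_i\varphi(B_i)>0.9\,\varepsilon'\Big]\le\exp\Big(-\frac{2(0.9\,\varepsilon')^2c}{25p}\Big)\le e^{-L}.$$
Since $3p/c\le0.1\,\varepsilon'$, the first inequality follows. The symmetry $B_i\mapsto c-B_i$ gives the same bound for the opposite shift, which is the second inequality. ∎

Fix an event $E$, and let $p_0$ be the probability that the view generated from $H$ alone lies in $E$. Fix also the input $x$ of our user. Let $q(v,y)$ be the probability that this user sends the node $v$ together with the probe $y$ as a remainder.

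**Lemma 3.** We have
$$\sum_{v,y}q(v,y)\Pr[\text{the view generated from }H+v+y\text{ lies in }E]\ \le\ \varepsilon_1p_0+\delta/10 .$$

*Proof.* Put $q(y)=\sum_vq(v,y)$. A selected node can produce $y$ only if its midpoint $\bar v$ is within $O(u)$ of $x-y$. This holds for $O(1)$ data leaves, by Lemma 1, and for $O(1)$ fine nodes at each scale. Therefore
$$\max_yq(y)=O(c\ln n/n),\qquad \#\operatorname{supp}q=O(n^\kappa\ln n). \tag{4}$$

Each cell contains $\Lambda=(s/u)^d\asymp n/c$ probes. For a fixed node $v$ and cell $g$, the terms of the sum with $y$ in that cell add up to $\Lambda\,\mathbb E[q(v,Y)\mathbf 1_E]$. Here the view is generated from $H+v+g^*$, and $Y$ is the decoy produced by the added leaf. The decoys in the cell are i.i.d. and the view is symmetric in them. We may therefore replace $q(v,Y)$ by the average of $q(v,\cdot)$ over these decoys. By the Chernoff bound there are at least $c/4$ of them, except with probability $e^{-L}$.

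For a multiset of nodes and probes, let $F_{v,g}$ be the expectation, over the choice of decoys, of
$$\mathbf 1_E\cdot\mathbf 1\{\text{cell }g\text{ has at least }c/4\text{ decoys}\}\cdot\big(\text{average of }q(v,\cdot)\text{ over them}\big).$$
By Lemma 2, the contribution of $(v,g)$ is at most $\Lambda\big(e^{\varepsilon_1}\mathbb EF_{v,g}(H)+2\delta_1\big)$. There are at most $n^2$ pairs $(v,g)$. The whole sum is thus at most
$$\frac{4e\Lambda}{c}\,\mathbb E\Big[\mathbf 1_E\sum_{y\text{ a decoy from }H}q(y)\Big]+2n^3\delta_1 .$$

The number of decoys in $\operatorname{supp}q$ is binomial with mean $O(c\,n^\kappa\ln n/\Lambda)=o(1)$. It exceeds $L$ with probability at most $e^{-L}$. By (4), the last display is at most
$$O(L\ln n/c)\,p_0+O(n^3e^{-L}).$$
The claim follows when $C_0$ is large enough. ∎

**Theorem 1.** The protocol satisfies Assumption 1, uses messages of $O(\log n)$ bits, and has error
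$$O\big(n^\alpha\,\varepsilon^{-4}\ln^2n\,\ln^2(n/\delta)\big).$$

*Proof.* Let $p_x$ be the probability of $E$ when our user has input $x$. Unless this user sends a probe as a remainder, they send two nodes. The former happens with probability $O(cn^{\kappa-1}\ln n)\le\varepsilon_1/2$. Lemmas 2 and 3 give, for every $x$,
$$e^{-2\varepsilon_1}p_0-\delta_1\ \le\ p_x\ \le\ (e^{\varepsilon_1}+\varepsilon_1)p_0+\delta/5\ \le\ e^{2\varepsilon_1}p_0+\delta/5 .$$
Hence $p_x\le e^\varepsilon p_{x'}+\delta$ for all $x,x'$. The alphabet has polynomial size, which gives the message length.

Now consider the error. Given the selected node, a user's two values add up to an unbiased estimate of $x$, except at the $O(\ln^dn)$ nodes of scale $1$. The magnitude of the user's error is:

- $O(h)$ if no node is selected;
- $O(u)$ at a data leaf, and $O(s)$ at a virtual leaf;
- $O(\sigma)$ at a node of scale $\sigma<1$;
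- $O(\ln n)$ at a node of scale $1$.

Users are independent. By Lemma 1, the total variance plus the squared bias is
$$O\Big(nh^2+c\,n^\alpha\ln n+c\sum_{\ell\ge0}(\ell+2)^d(2^\ell s)^{2-d}+c^2\ln^{2d+2}n\Big).$$
Since $d\ge3$, the series is $O(s^{2-d})$, which is $O(cn^\alpha)$ by (3). The error is therefore $O(c^2n^\alpha)$. ∎

The protocol is summarized below.

> **Algorithm 1: Two-message summation**
>
> **Input:** $x_1,\dots,x_n\in[0,1]^d$.
> 1. Each user selects at most one non-root node, each with probability $4c/n$.
> 2. A user with no node rounds the input to $h\mathbb Z^d$ and sends its two parts in $P$ and $Q$.
> 3. A user with node $v$ sends $v$ or its parent by a fair coin, together with the second message prescribed above. Virtual leaves are sent as decoys.
>
> **Output:** the sum of the values of all messages.

## IV. Lower Bound: Posterior Pairings and Localization

Fix a protocol that satisfies Assumption 1 with $\varepsilon\le1$ and $\delta\le1/n$. Suppose that its error is at most $V$, where $1\le V\le n^\alpha$.

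We first show that privacy forces users with different inputs to share a certain mass of messages. When a user sends one of these shared messages, the other message must carry the input. We then show that an accurate analyzer lets an attacker nearly locate that input.

For $a\in\Sigma$, let $m(a)$ be an upper quartile of $x\mapsto\mu_x(a)$, so that
$$\operatorname{vol}\{x:\mu_x(a)\ge m(a)\}\ge\tfrac14,\qquad \operatorname{vol}\{x:\mu_x(a)\le m(a)\}\ge\tfrac34 .$$
Put $K=n\sum_am(a)$. Markov's inequality gives $K\le4n$. Call $a$ *light for $w$* if $\mu_w(a)\le m(a)$. A group of at most $n$ users with input $w$ sends at most $2K$ light messages in expectation.

The next lemma combines the posterior-mean argument of [5] with the enumeration attack of [7], restricted to light messages.

**Lemma 4.** $K=\Omega\big((n/V)^{d/4}\big)$.

*Proof.* Let $X$ be uniform on the cube, let $Y\sim R_X$, and put $g(Y)=\mathbb E[X\mid Y]$. With i.i.d. uniform inputs, the best estimate of the sum given all the pairs is $\sum_ig(Y_i)$. Hence $n\,\mathbb E|X-g(Y)|^2\le V$. With $r=3\sqrt{V/n}$, we get $|X-g(Y)|\le r$ with probability at least $8/9$.

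Give the first user the input $X$, and all other users a common independent uniform input $W$. Consider the event that the view has at most $T=2+18K$ messages that are light for $W$, and that two of them satisfy $|g(a,b)-X|\le r$.

Both messages of the first user are light with probability at least $1/2$. So the event has probability at least $\frac12-\frac19-\frac19$. If the first input is replaced by $W$, the view is independent of $X$, and the event has probability at most $T^2(2r)^d$. Privacy gives $T^2r^d=\Omega(1)$. Since $r\to0$, the claim follows. ∎

Define the *planted law* of a triple $(a,z,b)$ as follows.

1. Draw $a$ with probability $nm(a)/K$.
2. Draw $z$ uniformly from $\{x:\mu_x(a)\ge m(a)\}$.
3. Draw $b$ from $R_z$ conditioned on the first message being $a$.

Given $a$, the density of $z$ is at most $4$. The joint density of the triple is at most
$$\frac{4n}K\,R_z(a,b). \tag{5}$$
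For an input $w$, let $S$ be the multiset sent by a Poisson$(2n/3)$ number of users with input $w$, independently of $(a,z,b)$.

**Lemma 5.** For each $w$ there are $\mathbb R^d$-valued functions $\Psi,\Phi$ on multisets such that, under the planted law,
$$\mathbb E|\Psi(S)|^2\le2V,\qquad \mathbb E\big|\Phi(S+a+b)-z-\Psi(S)\big|^2\le40V/K .$$

*Proof.* Let $k=\lfloor n/4\rfloor$, and condition on the number $j$ of users in $S$.

If $j\le n-k$, add $k$ users with i.i.d. uniform inputs $X_i$ and pairs $Y_i$, and $n-k-j$ more users with input $w$. Let $\mathcal E$ be the analyzer's output minus the true sum, and define $\Psi(S)=\mathbb E[\mathcal E\mid S]$. The analyzer sees only the union of the messages, and $j$ is determined by the size of $S+Y_i$. Therefore
$$\mathbb E[\mathcal E\mid S,X_i,Y_i]=\Phi(S+Y_i)-X_i$$
for a function $\Phi$ that does not depend on $i$.

The $k$ variables $\Phi(S+Y_i)-X_i-\Psi(S)$, together with $\Psi(S)$, are projections of $\mathcal E$ onto mutually orthogonal subspaces. Hence
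$$\mathbb E|\Psi(S)|^2+k\,\mathbb E|\Phi(S+Y_1)-X_1-\Psi(S)|^2\le V .$$

If $j>n-k$, set both functions to zero. This case has probability $e^{-\Omega(n)}$, so after averaging over $j$ the left side is at most $2V$. Changing measure by (5) gives the bound $(4n/K)(2V/k)\le40V/K$. ∎

The following lemma is the main step. It uses the exchange of alternating paths between two matchings, a classical device for monomer–dimer systems [14].

**Lemma 6.** Let $S$ be the union of a Poisson number of i.i.d. pairs from $\Sigma$. Let $(b,z)\in\Sigma\times[0,1]^d$ be independent of $S$, where $z$ has density at most $4$. Suppose that some functions $\Psi,\Phi$ satisfy
$$\mathbb E|\Psi(S)|^2\le U,\qquad \mathbb E|\Phi(S+b)-z-\Psi(S)|^2\le\tau^2 .$$
Let $\eta\in(0,1)$, and let $r\le1$ be a power of two. Then there is a randomized procedure that takes a multiset and a dyadic cube of side $r$, and outputs $O_\eta(1)$ points, with the following property. Given $S+b$ and the cube containing $z$, with probability at least $1-\eta$ one of these points is within distance $O_\eta\big(\sqrt{Ur^d+\tau^2}\big)$ of $z$.

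*Proof.* Let $\pi$ be the law of $b$, and put $f(b)=\mathbb E[z\mid b]$. By the independence of $S$ and Pythagoras' theorem,
$$\mathbb E|z-f(b)|^2+\mathbb E|\Phi(S+b)-f(b)-\Psi(S)|^2\le\tau^2 . \tag{6}$$
Set $t=r^{-d}$ and $\theta=12/\eta$.

*Step 1: Two matchings.* Draw a Poisson$(t)$ number of independent copies of $(b,z)$, called *singles*, and add their messages to $S$. List all messages in uniformly random order as $y=(y_1,\dots,y_N)$. Let $M$ be the matching on $\{1,\dots,N\}$ formed by the true pairs. Its unmatched positions are the singles. Write $\ell(M)$ for their number, and $S(M)$ for the multiset of matched messages.

Let $\nu$ be the mean number of pairs and $R$ their symmetric law. Then $\Pr(N,y,M)=e^{-\nu-t}\operatorname{wt}(M)/N!$, where
$$\operatorname{wt}(M)=\prod_{\{i,j\}\in M}2\nu R(y_i,y_j)\prod_{i\text{ unmatched}}t\,\pi(y_i).$$
Put $Z_\lambda=\sum_M\operatorname{wt}(M)\lambda^{\ell(M)}$. Given $y$, draw $\widehat M$ independently of $M$, with probability $\operatorname{wt}(\widehat M)\theta^{\ell(\widehat M)}/Z_\theta$.

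Jensen's inequality and $Z_\theta\ge Z_1$ give
$$(\ln2)\,\mathbb E[\ell(\widehat M)\mid y]\le\ln(Z_{2\theta}/Z_\theta)\le\ln(Z_{2\theta}/Z_1).$$
Moreover $\mathbb E[Z_{2\theta}/Z_1]=\mathbb E(2\theta)^{\ell(M)}=e^{(2\theta-1)t}$. A second use of Jensen's inequality yields
$$\mathbb E\,\ell(\widehat M)\le3\theta t . \tag{7}$$

*Step 2: Few singles are joined to each other.* The symmetric difference of $M$ and $\widehat M$ consists of alternating cycles and paths. There are three types of path.

- Type I: one end is unmatched in $M$, and the other is unmatched in $\widehat M$.
- Type II: both ends are unmatched in $M$.
- Type III: both ends are unmatched in $\widehat M$.

To *flip* a path is to exchange its edges between the two matchings. A flip preserves $\operatorname{wt}(M)\operatorname{wt}(\widehat M)$. Flipping a path of type I also preserves $\ell(\widehat M)$, and hence the probability of $(M,\widehat M)$ given $y$.

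Flipping is a bijection from configurations with a marked path of type II to configurations with a marked path of type III, and it multiplies the probability by $\theta^2$. By (7), the expected number of singles on paths of type II is at most
$$\theta^{-2}\,\mathbb E\,\ell(\widehat M)\le3t/\theta . \tag{8}$$

*Step 3: Paths of type I have nearby ends.* For a path $p$ of type I with ends $i_p<j_p$, put $\Delta_p=f(y_{i_p})-f(y_{j_p})$. We claim that
$$\mathbb E\sum_{p\text{ of type I}}|\Delta_p|^2\le12U+6t\tau^2 . \tag{9}$$

For a position $i$ unmatched in $M$, define
$$D(M,i)=\Phi(S(M)+y_i)-f(y_i)-\Psi(S(M)).$$
By (6), $\mathbb E\sum_i|D(M,i)|^2\le t\tau^2$.

Condition on $y$ and on the orbit of $(M,\widehat M)$ under flips of type I. By Step 2, the conditional law is uniform on a discrete cube, with one coordinate for each path. Let $M^0,M^1$ differ only along $p$, with $i_p$ unmatched in $M^0$. The multisets $S(M^0)+y_{i_p}$ and $S(M^1)+y_{j_p}$ are equal, so $\Phi$ has the same value on both. Consequently
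$$\Delta_p=\Psi(S(M^1))-\Psi(S(M^0))-D(M^0,i_p)+D(M^1,j_p).$$

Average this identity over the other coordinates of the cube. The left side does not depend on them. The difference of the two $\Psi$ terms becomes $2\psi_p$, where $\psi_p$ is the degree-one Fourier coefficient of $M\mapsto\Psi(S(M))$ at coordinate $p$. Thus
$$|\Delta_p|^2\le12|\psi_p|^2+6\,\mathbb E_{\rm cube}\big|D(M,\text{the end of }p\text{ unmatched in }M)\big|^2 .$$
Bessel's inequality gives $\sum_p|\psi_p|^2\le\mathbb E_{\rm cube}|\Psi(S(M))|^2$. Summing over $p$ and removing the conditioning proves (9).

*Step 4: The procedure.* Put $\rho^2=96(Ur^d+\tau^2)/\eta$. If $\rho>r$, output the centre of the given cube. Otherwise, add a Poisson$(t)$ number of fresh singles to the input multiset, and sample $\widehat M$ as in Step 1. List the points $f(y_j)$, for $j$ unmatched in $\widehat M$, that lie within distance $r$ of the given cube. Output this list if its length is at most
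$$\frac4\eta\cdot4^d\Big(1+\frac{16}\eta\Big)\cdot3\theta .$$
If it is longer, or if $Z_\theta=0$, output nothing.

By (2), an expectation concerning $b$ in this experiment equals $1/t$ times the corresponding expected sum over all singles in Step 1. We bound four failure events.

- By (8), $b$ lies on a path of type II with probability at most $\eta/4$.
- Otherwise $b$ is unmatched in $\widehat M$, or it is joined by a path of type I to a position that is. Call this position $j$. By (6) and (9), the expectation of $|z-f(y_j)|^2$ restricted to this event is at most $24(Ur^d+\tau^2)$. So the distance exceeds $\rho$ with probability at most $\eta/4$.
- Call a single *crowded* if more than $16/\eta$ other singles have their $z$-value in the same cube. Their expected number is at most $4$. So $b$ is crowded with probability at most $\eta/4$.
- A point is within distance $r$ of at most $4^d$ cubes. Each position unmatched in $\widehat M$ therefore enters the lists of at most $4^d(1+16/\eta)$ uncrowded singles. By (7) and Markov's inequality, the probability that $b$ is uncrowded and its list is too long is at most $\eta/4$.

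If none of these events occurs, the output contains a point within distance $\rho$ of $z$. ∎

For $d\ge3$, this lemma improves the precision whenever $Ur^{d-2}$ is small, so it can be iterated. From now on, constants may also depend on a fixed $\gamma\in(0,\alpha)$.

**Lemma 7.** In the setting of Lemma 6, let $U=2V$ and $\tau\ge n^{-1/2}$. There is a randomized map $G$ from multisets to subsets of $[0,1]^d$ such that $\Pr[z\in G(S+b)]\ge3/4$, and every value of $G$ has volume
$$O\big(V^{d/(d-2)}n^{\gamma d}\tau^d\big).$$

*Proof.* Put $\bar r_i=V^{-1/(d-2)}n^{-\gamma(1+i/2)}$. If $\tau\ge\bar r_0$, output the whole cube. Otherwise let $I\le1/\gamma$ be the first index with $\bar r_I\le\tau$. Let $r_i$ be the largest power of two that is at most $\max\{\bar r_i,\tau\}$. For $i<I$,
$$\sqrt V\,r_i^{d/2}\le\bar r_i\,(V\bar r_i^{\,d-2})^{1/2}\le\bar r_{i+1}.$$

Apply Lemma 6 with $\eta=\gamma/4$. It turns any cube of side $r_i$ into $O(1)$ dyadic cubes of side $r_{i+1}$. When it is applied to the cube containing $z$, one of the resulting cubes contains $z$ with probability at least $1-\gamma/4$.

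Start with all cubes of side $r_0$ and refine $I$ times. This leaves $O(\bar r_0^{-d})$ cubes of side at most $\tau$. By a union bound, they contain $z$ with probability at least $3/4$. ∎

**Theorem 2.** Let $d\ge3$, $\varepsilon\le1$ and $\delta\le1/n$. For every $\gamma>0$, every two-message protocol that satisfies Assumption 1 has error $\Omega_{d,\gamma}(n^{\alpha-\gamma})$.

*Proof.* We may assume that $\gamma<\alpha$. It suffices to show that every upper bound $V\in[1,n^\alpha]$ on the error satisfies $V=\Omega(n^{\alpha-\gamma})$.

Put $\tau^2=160V/K\ge1/n$. Call $a$ *good for $w$* if the second expectation in Lemma 5, conditioned on $a$, is at most $\tau^2$. For each $w$, a planted message $a$ is good with probability at least $3/4$.

For good $a$, apply Lemma 7 to the conditional law of $(b,z)$ given $a$, with the functions $\Psi$ and $\Phi(\cdot+a)$. This gives a map $G_{w,a}$ whose values have volume at most
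$$v=O\big(V^{d/(d-2)}n^{\gamma d}(V/K)^{d/2}\big).$$
For a view $S'$, define
$$\mathcal G_w(S')=\bigcup_{\substack{a\in S'\\ a\text{ light and good for }w}}G_{w,a}(S'-a).$$

Let $X,W$ be independent and uniform on the cube. Give one user the input $X$, and a Poisson$(2n/3)$ number of other users the input $W$. Consider the event $X\in\mathcal G_W(\text{view})$.

Suppose first that this user's input and pair are drawn from the planted law instead. Then $a$ fails to be light with probability at most $1/4$, it fails to be good with probability at most $1/4$, and the localization fails with probability at most $1/4$. So the event has probability at least $1/4$. By (5), its probability in the actual experiment is at least $K/(16n)$.

Now replace this user's input by $W$. The view becomes independent of $X$, and it contains at most $2K$ light messages in expectation. The event then has probability at most $2Kv$.

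There are at least $n/2$ users except with probability $e^{-\Omega(n)}$. Assumption 1 therefore gives
$$\frac K{16n}\le2eKv+\frac1n+e^{-\Omega(n)} .$$
Since $K\to\infty$ by Lemma 4, we conclude that $v=\Omega(1/n)$. Substituting the bound on $K$ from Lemma 4 gives
$$V^{\frac d{d-2}+\frac d2+\frac{d^2}8}=\Omega\Big(n^{\frac{d^2}8-1-\gamma d}\Big).$$
The exponent on the left equals $\dfrac{d^2(d+2)}{8(d-2)}$, which is at least $d$. Hence $V=\Omega(n^{\alpha-\gamma})$. ∎

An analyzer is *additive* if it outputs $\phi_0+\sum_{a\in\text{view}}\phi(a)$ for some $\phi_0\in\mathbb R^d$ and $\phi:\Sigma\to\mathbb R^d$.

**Corollary 1.** For additive analyzers, the conclusion of Theorem 2 holds under ordinary $(\varepsilon,\delta)$-privacy for $n$ users.

*Proof.* Let the error be $V$. For $(a,b)\sim R_x$, consider the vector $\phi_0/n+\phi(a)+\phi(b)-x$. Giving all users the input $x$ shows that its total variance is at most $V/n$, and that its mean has squared norm at most $V/n^2$.

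Run the same randomizer with $2n$ users and the constant term $2\phi_0$. The error is at most $2V+4V$. This $2n$-user protocol satisfies Assumption 1. The proof of Theorem 2 uses only $\delta=O(1/n)$, so it applies. ∎

## V. Conclusion and Prospect

Fix $d\ge3$ and $\varepsilon\le1$, and let $\delta\le1/n$ with $\ln(1/\delta)=n^{o(1)}$. Theorems 1 and 2 show that the optimal error of robust two-message summation is $n^{\alpha+o(1)}$. An additive analyzer with short messages attains this exponent, so neither long messages nor nonlinear decoding improve it. In particular, such protocols are polynomially less accurate than a trusted curator already in dimension three.

The lower bound uses Assumption 1 to make room for the additional users in Lemma 5. For protocols that are neither robust nor additive, our argument gives only $\Omega(n^{1-4/d})$, from Lemma 4 and $K\le4n$. We do not know whether such protocols can beat the exponent $\alpha$. It would also be useful to remove the factor $n^{o(1)}$ and to find the sharp dependence on $\varepsilon$ and $\delta$.
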